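\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}

\title{A Short Proof of the Excess Risk Bound for Vector Approximation under Label Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vector approximation is a method for classification under label differential privacy (DP) that reports each label as a vector of noisy bits. Zhao et al.\ bound its excess risk by the expectation of a rescaled estimation error, counted only where that error reaches the gap between the two largest class probabilities. Their proof finds a necessary condition for a suboptimal prediction and then treats small and large gaps separately. In this paper, we prove the same theorem, with the same constants, in two displayed lines. The indicator of a small gap can be inserted into the exact excess risk of any classifier without changing its value, so the theorem follows by substituting one elementary inequality. The ingredients are classical, and the saving comes from the order in which they are used. The same substitution also gives the best possible bound in terms of the estimation error and the class probabilities.
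\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{dwork} limits what an algorithm can reveal about one training sample. When only the labels are sensitive, this requirement can be relaxed to label DP \cite{chaudhuri,ghazi}. In the local model, each label is randomized before the learner sees it. Randomized response \cite{warner} does so by reporting a random class, which becomes less informative as the number of classes $K$ grows.

Zhao et al.\ \cite{zhao2024} instead report $K$ noisy bits, fit a score to each bit, and predict the class with the highest score. Their main result, Theorem 2 of \cite{zhao2024},\footnote{Numbering and comparisons refer to the arXiv version of May 2024. A conference version is \cite{zhao2025iclr}.} bounds the excess risk by the expectation of
\[
2\Delta_\epsilon\,\ind(\eta^*-\eta_s\leq 2\Delta_\epsilon),
\]
in which $\eta^*$ and $\eta_s$ are the two largest conditional class probabilities, and $\Delta_\epsilon$ is the largest error of a score, rescaled according to the privacy level. The error appears twice in this expression. The original proof accounts for the two occurrences in turn, and then joins them by a case analysis.

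In this paper, we obtain both occurrences from one substitution. Let $r$ be the conditional probability of success that a classifier loses relative to the Bayes classifier. Whatever the classifier is, the expression above with $r$ in place of $2\Delta_\epsilon$ is equal to $r$. Hence the only fact needed about the learning method is $r\leq 2\Delta_\epsilon$, which takes one line.

This work makes two contributions.
\begin{itemize}
\item We give a shorter proof of the excess risk bound of \cite{zhao2024} at full strength. It starts from the definitions and invokes no lemma.
\item We show that the bound can hold with equality for every distribution, and that rounding $2\Delta_\epsilon$ down to a possible value of $r$ gives its optimal form.
\end{itemize}

\section{Related Work}

\textbf{Local label DP.} The mechanism of \cite{zhao2024} is the basic form of RAPPOR \cite{erlingsson}; see also \cite{duchi,kairouz}. We describe each of its bits as either truthful or a fair coin, as in \cite{erlingsson}. The later work \cite{zhao2025limits} combines this mechanism with a partition classifier and obtains minimax rates up to a logarithmic factor. Its analysis again distinguishes small gaps from large ones.

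\textbf{Plug-in classifiers.} Apart from \cite{zhao2024}, the closest arguments concern non-private classification. We borrow two ideas from them.

\emph{1) The comparison inequality.} Maximizing estimated class probabilities loses at most twice the largest estimation error. This is folklore. The shortest written proof that we know is in the lecture notes of Hsu \cite{hsu}, and the inequality is also used in \cite{dinh,puchkin}. Our line \eqref{eq:first} is this argument with a scale factor. The statement in \cite{hsu} has no privacy mechanism and no indicator of a small gap.

\emph{2) The gap.} Margin conditions give fast rates for plug-in rules in binary classification \cite{audibert}, multi-class classification \cite{dinh,puchkin,vigogna} and reinforcement learning \cite{farahmand}. The proofs in \cite{puchkin,vigogna} split at a threshold on the gap, while \cite{dinh} splits the values of $r$ into dyadic ranges. The observation that a nonzero $r$ is at least the gap is used in both \cite{dinh} and \cite{zhao2024}.

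Here this observation is written as an identity and applied before the estimation error enters the risk, so no splitting by the size of the gap is needed.

\section{Preliminaries}

\subsection{Label DP}

Let $K\geq 2$, $[K]=\{1,\ldots,K\}$ and $\epsilon>0$.

\begin{defi}
A randomized map $M$ from $[K]$ to a finite set is $\epsilon$-local label DP if $\Prob(M(y)=\z)\leq e^\epsilon\,\Prob(M(y')=\z)$ for all labels $y,y'$ and all outputs $\z$.
\end{defi}

\subsection{Classification Risk}

Let $(\X,Y)$ be a test sample with values in $\mathcal{X}\times[K]$, in which $\mathcal{X}\subseteq\mathbb{R}^d$. Write $\eta_j(\x)=\Prob(Y=j\mid\X=\x)$, and let the Bayes classifier $c^*(\x)$ be a class that maximizes $\eta_j(\x)$. The two largest class probabilities are
\[
\eta^*(\x)=\eta_{c^*(\x)}(\x),\qquad \eta_s(\x)=\max_{j\neq c^*(\x)}\eta_j(\x),
\]
and we call $\eta^*(\x)-\eta_s(\x)$ the gap. A trained model, and hence its classifier $c$, is random and independent of the test sample. The excess risk is $R-R^*$, in which
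\[
R=\Prob(c(\X)\neq Y),\qquad R^*=\Prob(c^*(\X)\neq Y).
\]

\subsection{Notations}

A function written without its argument is evaluated at $\X$; for example, $\eta_c=\eta_{c(\X)}(\X)$. Expectations include the randomness of training. All functions are assumed to be measurable, jointly in $\x$ and this randomness. Ties may be broken by any measurable rule.

\section{The Proposed Proof}

Section \ref{sec:description} recalls the method of \cite{zhao2024}. The main theorem is proved in Section \ref{sec:analysis}, and Section \ref{sec:compare} compares the proof with earlier ones.

\subsection{Method Description}\label{sec:description}

Set $a=(e^{\epsilon/2}-1)/(e^{\epsilon/2}+1)\in(0,1)$. A label $Y$ is reported as $\Z\in\{0,1\}^K$, in which, with fresh randomness for each $j$,
\begin{equation}\label{eq:mechanism}
Z(j)=\begin{cases}
\ind(Y=j) & \text{with probability } a,\\
\text{a fair random bit} & \text{with probability } 1-a.
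\end{cases}
\end{equation}
Each bit agrees with $\ind(Y=j)$ with probability $(1+a)/2=e^{\epsilon/2}/(1+e^{\epsilon/2})$, so this is exactly the mechanism of \cite{zhao2024}. Its well-known privacy guarantee is included for completeness and is not used later.

\begin{thm}
The mechanism \eqref{eq:mechanism} satisfies $\epsilon$-local label DP.
\end{thm}
\begin{proof}
Given the label, the bits are independent. Changing the label changes the laws of two bits, and multiplies the probability of either value of such a bit by at most $(1+a)/(1-a)=e^{\epsilon/2}$.
\end{proof}

From the features and the reports of the training samples, the learner fits real-valued scores $g_1,\ldots,g_K$ and predicts
\[
c(\x)\in\underset{j\in[K]}{\arg\max}\;g_j(\x).
\]
Nothing is assumed about how the scores are fitted.

\subsection{Analysis of the Excess Risk}\label{sec:analysis}

The target of $g_j(\x)$ is $\tilde\eta_j(\x)=\Prob(Z(j)=1\mid\X=\x)$. The estimation error and its rescaled version are
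\[
\Delta(\x)=\max_{j\in[K]}|g_j(\x)-\tilde\eta_j(\x)|,\qquad
\Delta_\epsilon(\x)=\frac{\Delta(\x)}{a}=\frac{e^{\epsilon/2}+1}{e^{\epsilon/2}-1}\,\Delta(\x).
\]

\begin{thm}[Theorem 2 of \cite{zhao2024}]\label{thm:main}
The classifier $c$ satisfies
\begin{equation}\label{eq:main}
R-R^*\leq\E\left[2\Delta_\epsilon\,\ind(\eta^*-\eta_s\leq 2\Delta_\epsilon)\right].
\end{equation}
\end{thm}

\begin{proof}
Let $r=\eta^*-\eta_c$. From \eqref{eq:mechanism}, $\tilde\eta_j=a\eta_j+(1-a)/2$. Since $g_c$ is the largest score,
\begin{equation}\label{eq:first}
r=\frac{\tilde\eta_{c^*}-\tilde\eta_c}{a}\leq\frac{g_{c^*}-g_c+2\Delta}{a}\leq 2\Delta_\epsilon.
\end{equation}
Given $\X$ and the model, class $j$ is correct with probability $\eta_j$. Moreover, a nonzero $r$ is at least $\eta^*-\eta_s$, because then $c\neq c^*$. These two facts and \eqref{eq:first} give, in this order,
\begin{equation}\label{eq:second}
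R-R^*=\E[r]=\E\left[r\,\ind(\eta^*-\eta_s\leq r)\right]\leq\E\left[2\Delta_\epsilon\,\ind(\eta^*-\eta_s\leq 2\Delta_\epsilon)\right].
\end{equation}
\end{proof}

No density is required. If $\X$ has a density $f$, then, as $\X$ is independent of the model, the right hand side of \eqref{eq:main} equals
\[
\int\E\left[2\Delta_\epsilon(\x)\,\ind\bigl(\eta^*(\x)-\eta_s(\x)\leq 2\Delta_\epsilon(\x)\bigr)\right]f(\x)\,d\x,
\]
which is the form stated in \cite{zhao2024}.

\subsection{Comparison with Existing Proofs}\label{sec:compare}

The only earlier proof of the full statement that we know is that of \cite{zhao2024}. It has seven displayed formulas and relies on a proposition whose proof has three more. Part of the difference in length is a matter of presentation, but two steps are removed.

\emph{1) The case analysis on the gap.} The original proof deduces from the scores that a suboptimal prediction forces $\eta^*-\eta_s\leq 2\Delta_\epsilon$. It then bounds $r$ on this event and on its complement. We never decide which of the two events occurs. The indicator enters \eqref{eq:second} through an equality that uses only the definition of $\eta_s$, and involves neither the scores nor the mechanism.

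\emph{2) The sum over classes.} The original proof computes $\tilde\eta_j$ by summing over the $K$ possible labels and simplifying with $\sum_l\eta_l=1$. In the form \eqref{eq:mechanism}, the mean of a bit can be read off directly.

What remains of the argument in \cite{hsu} is \eqref{eq:first} together with $R-R^*=\E[r]$. Therefore the full theorem costs only one scale factor and one equality more than the weaker, non-private bound proved there.

The proof also shows where \eqref{eq:main} can be improved. It uses only that the function $t\mapsto t\,\ind(\eta^*-\eta_s\leq t)$ is nondecreasing on $[0,\infty)$ and fixes every possible value of $r$. Appendix \ref{sec:tight} takes the smallest such function and shows that the resulting bound is optimal.

\section{Conclusion}

We have derived the excess risk bound for vector approximation by substituting the inequality $r\leq 2\Delta_\epsilon$ into an identity that holds for all classifiers. The proof keeps the constants of the original theorem and covers all distributions, learners and tie-breaking rules.

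\textbf{Limitations:} The original proof is already elementary, so the simplification is modest. It removes steps but introduces no new technique, and it does not shorten the classical comparison inequality itself. Moreover, as in \cite{zhao2024}, the theorem converts an estimation error into a risk bound. The growth of this error with $K$ depends on the learner and is a separate question.

\appendix

\section{Further Arguments about Tightness}\label{sec:tight}

This appendix is not needed for Theorem \ref{thm:main}. For $t\geq 0$, let $\lfloor t\rfloor_{\x}$ be the largest of the numbers $\eta^*(\x)-\eta_j(\x)$, $j\in[K]$, that does not exceed $t$. It exists because $j=c^*(\x)$ gives zero.

\begin{prop}\label{prop:tight}
Fix any distribution of $(\X,Y)$.

(a) For all scores,
\[
R-R^*\leq\E\left[\lfloor 2\Delta_\epsilon\rfloor_{\X}\right]\leq\E\left[2\Delta_\epsilon\,\ind(\eta^*-\eta_s\leq 2\Delta_\epsilon)\right].
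\]

(b) For every $\delta:\mathcal{X}\to[0,\infty)$, there are scores in $[0,1]$ and a tie-breaking rule such that $\Delta_\epsilon(\x)\leq\delta(\x)$ for all $\x$, $R-R^*=\E[\lfloor 2\delta\rfloor_{\X}]$, and \eqref{eq:main} is an equality.
\end{prop}

\begin{proof}
(a) The number $r$ has the form $\eta^*-\eta_j$, so \eqref{eq:first} gives $r\leq\lfloor 2\Delta_\epsilon\rfloor_{\X}$. The latter is either zero or lies between $\eta^*-\eta_s$ and $2\Delta_\epsilon$. Taking expectations proves both inequalities.

(b) We work at a fixed $\x$ and omit it. Let $c$ be the first class for which $r=\eta^*-\eta_c$ equals $\lfloor 2\delta\rfloor$. Define
\[
g_c=\frac{\tilde\eta_{c^*}+\tilde\eta_c}{2},\qquad g_j=\min(\tilde\eta_j,g_c)\quad\text{for } j\neq c.
\]
These scores lie in $[0,1]$ and are maximized at $c$, and we break ties in favor of $c$. The score $g_c$ exceeds its target by exactly $ar/2$. For $j\neq c$, we have $0\leq\tilde\eta_j-g_j\leq\tilde\eta_{c^*}-g_c=ar/2$. Hence $2\Delta_\epsilon=r=\lfloor 2\delta\rfloor\leq 2\delta$, and the inequality in \eqref{eq:second} is an equality.
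\end{proof}

For example, if the class probabilities are $(1/2,1/2,0)$ and $\Delta_\epsilon=1/5$ everywhere, then \eqref{eq:main} gives $2/5$, while part (a) shows that the excess risk is zero. The device of tying two scores in part (b) is familiar from the computation of calibration functions \cite{pires}. These scores depend on the distribution, so part (b) concerns the tightness of the inequality and is not a lower bound on sample complexity.

\end{document}
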